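# ON SECOND ORDER EFFICIENCY OF MULTIPLICATIVE BIAS CORRECTION IN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*SUMMARY.* Jones, Signorini and Hjort (1999) added a parametric start to the multiplicative estimator of Jones, Linton and Nielsen (1995), and found no general improvement in simulations. We compare such estimators by their deficiency, the largest amount by which any other estimator can lower the mean integrated squared error at all densities in a class at once.

We first take the normal kernel, bandwidths between roughly $n^{-1/(d+4)}$ and $n^{-1/(d+6)}$, and small twice differentiable neighbourhoods of a smooth density on a ball which vanishes to fourth order at the boundary. There we find the deficiency exactly to order $h^2/(nh^d)$. It is proportional to the Fisher information for the twicing estimator, and to the trace of the inverse covariance matrix for the estimator with a normal start. For the Jones–Linton–Nielsen estimator it is zero.

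We then take all square integrable densities. Under mild conditions on the kernel, and for large $n$, a kernel estimator of any order can be improved everywhere by a multiple of $n^{-2/(d+2)}/(nh^d)$. For the normal kernel this is sharp, whereas the Jones–Linton–Nielsen estimator allows at most $n^{-4/(d+4)}/(nh^d)$, both up to logarithmic factors.

*AMS subject classification:* 62G07, 62C15.

*Key words and phrases.* Admissibility; bias reduction; parametric start; second order efficiency.

## 1. Introduction

Several 'improved' kernel density estimators have the same order of bias and the same asymptotic variance, yet behave differently in simulations. In this paper we give a criterion which separates them, and evaluate it.

Let $X_1,\ldots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$, with empirical measure $P_n$. For a kernel $K$, put $K_h(x)=h^{-d}K(x/h)$. We use the same symbol for a kernel and for convolution with it, so the basic estimator is $\hat f=K_hP_n$. The multiplicative correction of a pilot $p$ is

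$$p(x)\,K_h(P_n/p)(x)=p(x)\,n^{-1}\sum_{i=1}^n p(X_i)^{-1}K_h(x-X_i).\tag{1.1}$$

The pilot $\hat f$ gives the estimator $\hat f_N$ of Jones, Linton and Nielsen (1995). A fitted parametric density $g$ gives the estimator $\hat f_S$ of Hjort and Glad (1995). The pilot $\hat f_S$ gives the estimator $\hat f_{S,N}$ of Jones, Signorini and Hjort (1999). A superscript $R$ denotes division by the integral. Two older devices, twicing (Stuetzle and Mittal, 1979) and geometric extrapolation (Terrell and Scott, 1980), give

$$\hat f_T=2\hat f-K_h\hat f,\qquad \hat f_G=\hat f^{\,2}/K_h\hat f .\tag{1.2}$$

Where $f$ is smooth and positive, $\hat f_T$, $\hat f_G$, $\hat f_N$ and $\hat f_{S,N}$ all have bias of order $h^4$ and the asymptotic variance belonging to the kernel $2K-K*K$. Their leading biases are different functionals of $f$, and first order theory does not rank them. Simulations have favoured $\hat f_N^R$ (Jones and Signorini, 1997), and adding a normal start did not displace it.

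Is there something special about $\hat f_N$ which the start spoils? We show that there is. Write MISE for mean integrated squared error, and define the *deficiency* of an estimator $\check f$ over a class $\mathcal F$ by

$$\Delta(\check f,\mathcal F)=\sup_{\tilde f}\ \inf_{f\in\mathcal F}\ \{\mathrm{MISE}_f(\check f)-\mathrm{MISE}_f(\tilde f)\}.\tag{1.3}$$

The supremum is over all estimators, so $\Delta$ is the part of the error which can be removed at every $f\in\mathcal F$ simultaneously. On the neighbourhoods and bandwidth range of Section 2, with the normal kernel, $\hat f_T$, $\hat f_G$ and $\hat f_{S,N}$ have deficiency of exact order $h^2/(nh^d)$, and we find the constants. That of $\hat f_N$ is of smaller order. It stays so if the parametric correction is made after the nonparametric one.

Cline (1988) characterised admissibility within the class of kernel estimators. Oracle inequalities, such as those of Rigollet and Tsybakov (2007) and Goldenshluger and Lepski (2011), bound what a procedure may lose against kernel estimators. Here the competitors are unrestricted and the question is what they can be guaranteed to gain. The viewpoint is that of second order efficiency and admissibility in parametric problems (Efron, 1975; Ghosh and Sinha, 1981).

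Two of our tools are borrowed. The improvements adapt Cohen's (1966) argument that an admissible linear estimator of a normal mean vector must be symmetric. The limits on improvement use a Gaussian prior for the root density, related to the penalty of Good and Gaskins (1971) and to the permanental process (McCullagh and Møller, 2006).

The method and results are in Section 2 and the proofs in Section 3. Section 4 contains brief conclusions.

## 2. Method and Theoretical Results

Write $v=(nh^d)^{-1}$ and $\ell=\log n$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^d)$, and let $B$ be the open unit ball. Positive constants $c,C$ may change from line to line.

The method is to rotate the residual. Let $a$ be a bounded integral operator with $a(x,y)=-a(y,x)$ and $a(\cdot,y)\in L^2$. Since $e^a$ is orthogonal, the estimator $\tilde f=\check f+(I-e^{-a})(P_n-\check f)$ satisfies

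$$\|\tilde f-f\|=\|\check f-f+(e^a-I)(P_n-f)\|.\tag{2.1}$$

The added term has mean zero, so the bias of $\check f$ drops out of the comparison of risks. If the linear part of $\check f$ has kernel $\mathcal L(x,y)$, the leading change in risk is a multiple of $\iint\mathcal L(x,y)f(y)a(x,y)\,dx\,dy$. This suggests that something can be gained unless $\mathcal L(x,y)f(y)$ is symmetric.

Here is a version for ordinary kernel estimators which needs no knowledge of $f$. Put $w(x)=(1+|x|)^{-d-1}$ and assume:

**(K)** $K$ is even, integrates to one, is continuous and non-zero at the origin, and satisfies $|K|\le Cw$.

The kernel may have any order. Rescale the data so that $h=1$. Split the sample into counting measures $\xi_0,\xi_1,\xi_2$ of sizes $m$, $m$ and $m'=n-2m$, where $m=\lfloor n/3\rfloor$. Partition $\mathbb R^d$ into lattice cubes $Q_j$ of side $\iota$, so small that $K(x-y)/K(0)\ge1/2$ when $x,y$ lie in the same or adjacent cubes. For an ordered pair $e=(i,j)$ of cubes with a common face, centred at $z_e$, put

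$$\nabla_e\varphi=\int_{Q_i}\varphi-\int_{Q_j}\varphi,\qquad W_e=2+(w*\xi_0)(z_e),\qquad \gamma_e=\nabla_e(K\xi_1)/W_e .$$

Set $a(x,y)=\epsilon_1\gamma_e/K(x-y)$ on $Q_i\times Q_j$ for each such pair, and $a=0$ elsewhere. Let $\bar a(x)=\int a(x,y)K(x-y)dy$, $u=n\hat f$ and $\nu=(n/m')\xi_2$. The estimator is

$$n\tilde f=(I+a)^{-1}(u+a\nu+n^{-1}au-\bar a).\tag{2.2}$$

**Theorem 1.** *Assume (K). There are positive constants $\epsilon_1,c,n_0$, depending only on $K$, such that for all $n\ge n_0$, all $h>0$ and every square integrable density $f$,*

$$\mathrm{MISE}_f(\tilde f)\le \mathrm{MISE}_f(\hat f)-c\,v\,n^{-2/(d+2)} .$$

*If $h\le1$ and $f$ vanishes outside $B$, the same holds with $h^2$ in place of $n^{-2/(d+2)}$.*

For the remaining theorems, $K$ is the standard normal density. Fix a density $f_*=s_*^2$ with $s_*(x)=(1-|x|^2)_+^2\,\varpi(x)$, where $\varpi$ is infinitely differentiable and positive on the closed ball. For small $\epsilon>0$, consider the neighbourhood

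$$\mathcal F_\epsilon=\{\text{densities } f=s^2:\ s\in W^{2,\infty}(\mathbb R^d),\ s=0\text{ off }B,\ \|\nabla^2(s-s_*)\|_\infty\le\epsilon\}.\tag{2.3}$$

Let $m_f$ and $\Sigma_f$ be the mean and covariance matrix of $f$. The start $g$ is the normal density with the sample mean and covariance. As a safeguard, eigenvalues of the latter are raised to a fixed positive floor, smaller than the least eigenvalue of $\Sigma_{f_*}$.

We also consider making the two corrections in the opposite order:

$$\hat f_{N,S}=\hat f_N\,\frac{g}{K_hg\cdot K_h(g/K_hg)} .\tag{2.4}$$

Like $\hat f_{S,N}$, this returns $g$ exactly when $P_n$ is replaced by $g$.

**Theorem 2.** *Let $K$ be normal, and suppose that $(\ell^4/n)^{1/(d+4)}\le h\le n^{-\kappa}$ for a fixed $\kappa>1/(d+6)$.*

*(a) For $\check f=\hat f_N$, $\hat f_N^R$ or $\hat f_{N,S}$, and every sufficiently small fixed $\epsilon$,*

$$\Delta(\check f,\mathcal F_\epsilon)=O(h^8\ell^C)=o(h^2v).$$

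*(b) For the estimators below, the lower and upper limits of $\Delta(\check f,\mathcal F_\epsilon)/(h^2v)$ as $n\to\infty$ both tend, as $\epsilon\to0$, to*

$$\tfrac12(4\pi)^{-d/2}\times\begin{cases}\displaystyle\int|\nabla f_*|^2/f_* & \text{for } \hat f_T \text{ and } \hat f_G,\\[2mm] \operatorname{tr}\Sigma_{f_*}^{-1} & \text{for } \hat f_{S,N} \text{ and } \hat f_{S,N}^R.\end{cases}\tag{2.5}$$

Apart from the logarithm, the lower end of the bandwidth range is the usual order for twice differentiable densities. By the Cramér–Rao inequality, the second quantity in (2.5) is at most the first. It is the Fisher information of the best fitting normal density. So multiplicative correction removes the deficiency of twicing, and the normal start brings back its 'normal part'. For $d=1$ and a density of variance $\sigma^2$, this is about $0.35\,h^2/\sigma^2$ times the integrated variance.

The distinction between additive and multiplicative correction persists over the class $\mathcal D$ of all square integrable densities.

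**Theorem 3.** *Let $K$ be normal. For all large $n$ and all $h>0$,*

$$c\,n^{-2/(d+2)}\le \Delta(\hat f,\mathcal D)/v\le n^{-2/(d+2)}\ell^C,$$

*whereas*

$$\Delta(\check f,\mathcal D)/v\le n^{-4/(d+4)}\ell^C\qquad\text{for }\check f=\hat f_N\text{ and }\hat f_N^R .$$

By Theorem 1, no kernel estimator satisfying (K), whatever its order, obeys the second bound.

## 3. Proofs

### 3.1. Proof of Theorem 1

Take $h=1$ and put $\lambda=nf$. By (2.2),

$$(I+a)(n\tilde f-\lambda)=u-\lambda+\psi,\qquad \psi=a(\nu-\lambda)+n^{-1}au-\bar a .$$

Antisymmetry gives $\|(I+a)\varphi\|\ge\|\varphi\|$, so $\|n\tilde f-\lambda\|\le\|u-\lambda+\psi\|$.

Let $E_2$ denote expectation given $\xi_0,\xi_1$, and put $\bar u=E_2u$. By antisymmetry again,

$$E_2\langle u-\lambda,a(\nu-\lambda)\rangle=-\langle\lambda,\bar a\rangle-\langle K\lambda,af\rangle,\qquad E_2\langle u-\lambda,n^{-1}au\rangle=\langle\bar u,af\rangle .$$

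Hence, counting each face once,

$$E_2\langle u-\lambda,\psi\rangle=-\epsilon_1\iota^d\sum_e\gamma_e\nabla_e\bar u+\langle\bar u-K\lambda,af\rangle.\tag{3.1}$$

Write $\bar W(z)=2+m(w*f)(z)$, $\bar W_e=\bar W(z_e)$ and $G_e=\nabla_e(K\xi_1)$, and define

$$J=\sum_e E(G_e^2)/\bar W_e<\infty .$$

The variable $W_e-2$ is a sum of independent variables in $[0,1]$. Its Laplace transform is therefore at most that of a Poisson variable $N$ with the same mean $t$. It follows that

$$EW_e^{-2}\le E(2+N)^{-2}\le\min(1/4,t^{-2})\le4\bar W_e^{-2}.$$

Since $EW_e^{-1}\ge\bar W_e^{-1}$, the standard deviation of $W_e^{-1}$ is at most $\sqrt3\,EW_e^{-1}$.

Let $\bar G$ and $\sigma^2$ be the mean and variance of $G_e$. We have $\nabla_e\bar u=\nabla_e(K\xi_0)+G_e+(m'/m)\bar G$, and the blocks are independent. Therefore

$$E(\gamma_e\nabla_e\bar u)\ge EW_e^{-1}\,(3\bar G^2+\sigma^2-\sqrt3\,|\bar G|\sigma)\ge\tfrac12E(G_e^2)/\bar W_e .$$

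Next, $E\sum_e\gamma_e^2\bar W_e\le4J$, and the two cubes of $e$ have $\lambda$-mass at most $C\bar W_e$. Thus

$$E\iint a(x,y)^2\{1+\lambda(y)\}\,dx\,dy\le C\epsilon_1^2J .$$

This gives $E\|\psi\|^2\le C\epsilon_1^2J$ and $E\|af\|^2\le C\epsilon_1^2J/n$. Also $E\|\bar u-K\lambda\|^2\le n\|K\|^2$. From (3.1),

$$n^2\{\mathrm{MISE}_f(\hat f)-\mathrm{MISE}_f(\tilde f)\}\ge\epsilon_1\iota^dJ-C\epsilon_1^2J-C\epsilon_1J^{1/2}.$$

Fix $\epsilon_1$ small. It remains to prove that $J\ge cn^{d/(d+2)}$.

Put $k_e(y)=\nabla_eK(\cdot-y)$, so that

$$EG_e^2=m\int k_e^2f+m(m-1)(\nabla_eKf)^2 .$$

The integral of $K(\cdot-y)$ over the cube containing $y$ is bounded away from zero, while its integrals over distant cubes are uniformly small. Hence the sum of $k_e(y)^2$ over faces within a fixed distance of $y$ is at least $c$. For those faces $\bar W_e\le C\bar W(y)$. Consequently

$$J\ge cn\int f/\bar W+cn^2\sum_e(\nabla_eKf)^2/\bar W_e.\tag{3.2}$$

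Let $t=n^{2/(d+2)}$ and $A=\{m\,w*f>t\}$. If $\int_{A^c}f\ge(8\|K\|_1)^{-1}$, the first term of (3.2) is at least $cn/t$, as required.

Otherwise choose $R$ with $\int_{|x|>R}|K|\le1/8$, and let $\mathcal A$ index the cubes within distance $R$ of $A$. Then $\sum_{j\in\mathcal A}\int_{Q_j}Kf\ge1/2$. On these cubes $m\,w*f\ge ct$, so $|\mathcal A|\le Cn/t$.

Take the least integer $L$ with $L^d\ge4\|K\|_1|\mathcal A|$. Averaging over $z\in\{0,\ldots,L-1\}^d$ shows that $\sum_{j\in\mathcal A}\int_{Q_{j+z}}Kf\le1/4$ for some $z$. Join $0$ to $z$ by at most $dL$ lattice steps. The translates by $\mathcal A$ of one of these steps form a set $\mathcal E$ of faces with

$$\sum_{\mathcal E}|\nabla_eKf|\ge(4dL)^{-1},\qquad \sum_{\mathcal E}\bar W_e\le2|\mathcal A|+Cn\le Cn.$$

By the Cauchy–Schwarz inequality, the second term of (3.2) is at least $cn/L^2\ge cn^{d/(d+2)}$.

For the last assertion we may assume $h\ge n^{-1/(d+2)}$. Repeat the argument with $A$ the rescaled ball, of radius $1/h$. Then $|\mathcal A|\le Cn$ and $L\le C/h$, so $J\ge cnh^2$. ∎

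### 3.2. An expansion of the estimators

From now on $K$ is normal, with Fourier transform $k(\omega)=e^{-|\omega|^2/2}$. We treat two cases together.

- For $q=2$, put $S=2K-K*K$ and $\hat f_0=\hat f_N$.
- For $q=1$, put $S=K$ and $\hat f_0=\hat f$. Take $s_*=(1-|x|^2)_+\varpi$, and use first derivatives in (2.3).

In both cases the Fourier transform of $S$ satisfies $1-\hat S=(1-k)^q$. We assume $(\ell^4/n)^{1/(d+2q)}\le h\le n^{-\kappa}$ for some $\kappa>0$, so that $v^{1/2}\le h^q/\ell^2$.

With $\delta(x)=(1-|x|)_+$, integration from the boundary shows that, for small $\epsilon$ and $f=s^2\in\mathcal F_\epsilon$,

$$c\delta^q\le s\le C\delta^q,\qquad|\nabla^js|\le C\delta^{q-j}\quad(j\le q).$$

Call a quantity *negligible* if it is $O(n^{-p})$ for every $p$. Write $\tilde O(z)$ for $O(z\ell^C)$, and $|||Z|||=(E\|Z\|^2)^{1/2}$. Let $B_0=\{\delta\ge h\ell^{C_0}\}$, with $C_0$ a sufficiently large constant. Define

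$$\Phi_f=s\,S_h(P_n/s)+s\,S_hs-s^2,\qquad D=\nabla(K-K*K),\qquad D_h=h^{-d}D(\cdot/h).$$

The random part of $\Phi_f$ is (1.1) with kernel $S$ and pilot $\sqrt f$. It has exactly the symmetry described after (2.1). Such square root weighting goes back to the linear Bayes smoother of Whittle (1958).

**Lemma 1.** *Uniformly over $f\in\mathcal F_\epsilon$,*

$$|||\check f-\Phi_f-h1_{B_0}\,\beta_f\cdot D_hP_n|||=\tilde O(h^{2q}).\tag{3.3}$$

*For $q=1$ this holds with $\check f=\hat f$ and $\beta_f=0$. For $q=2$ it holds with*

$$\beta_f=\begin{cases}0&\text{for }\hat f_N,\ \hat f_N^R,\ \hat f_{N,S},\\ \nabla\log f&\text{for }\hat f_T,\ \hat f_G,\\ \Sigma_f^{-1}(x-m_f)&\text{for }\hat f_{S,N},\ \hat f_{S,N}^R.\end{cases}$$

*Also, $\int\hat f_0-1$ has root mean square $\tilde O(h^{2q})$.*

*Proof.* We begin with crude bounds, valid for any data in $B$. Either pilot $p=\hat f$ or $\hat f_S$ is at most $CK_{2h}P_n$. For $\hat f_S$ this follows from $g(x)/g(X_i)\le e^{C|x-X_i|}$, a consequence of log-concavity.

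Moreover $p(X_i)\ge ch^{-d}P_n(Q)$, where $Q$ is the lattice cube of side $h$ containing $X_i$. Hence $K_h(P_n/p)\le C$. Each pilot is a positive combination of normal densities with covariance at least $h^2I/2$, so $K_hp\ge3^{-d/2}p$. The integral of (1.1), which equals $\int(K_hp/p)\,dP_n$, is thus at least $3^{-d/2}$.

Direct calculation with normal densities shows that the factor multiplying $\hat f_N$ in (2.4) is bounded, and is $1+O(h^4)$ on $2B$. So every estimator in the lemma satisfies

$$|\check f|\le CK_{2h}P_n.\tag{3.4}$$

Now $K_{2h}f\le C(\delta+h)^{2q}$, the variance of $K_{2h}P_n$ is at most $CvK_{2h}f$, and that of $S_h(P_n/s)$ is at most $Cv$. Contributions from outside $2B$ are negligible. This proves (3.3) on the complement of $B_0$.

Inside $B_0$ we use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathcal S$, each of $\sup(P-P_n)/\sqrt P$ and $\sup(P_n-P)/\sqrt{P_n}$ exceeds $z$ with probability at most $4\mathcal S(2n)e^{-nz^2/4}$. Thus, except with negligible probability,

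$$|P_n(Q)-P(Q)|\le\ell\{P(Q)/n\}^{1/2}+\ell^2/n\quad\text{for all axis-parallel boxes }Q.\tag{3.5}$$

We may also assume that the sample mean and covariance are within $C\ell/\sqrt n$ of $m_f$ and $\Sigma_f$. By (3.4), the exceptional event contributes negligibly. On the good event $K_{2h}P_n\le C$.

Fix $x\in B_0$ and use the coordinate $y$ for the point $x+hy$. Put $\sigma=s(x)$ and $\alpha=(h/\delta(x))^q$, so that $\sigma^2\alpha^2\le Ch^{2q}$. Put $b=h\nabla s(x)/\sigma$ if $q=2$, and $b=0$ if $q=1$. Then $|b|^2\le C\alpha$, and on the window $|y|\le5\ell$,

$$s=\sigma e^{b\cdot y}(1+\rho),\qquad\rho=\tilde O(\alpha),\qquad\rho(0)=0 .$$

Write the image of $h^{-d}P_n$ as $\sigma^2e^{2b\cdot y}(1+\theta)$, where $1$ stands for Lebesgue measure and $\theta$ is a signed measure. Its mean is $2\rho+\rho^2$, and $v^{1/2}/\sigma\le C\alpha$. Integrating by parts once in each coordinate and using (3.5), we obtain

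$$\Big|\int\varphi\,d\theta\Big|\le\tilde O(\alpha)\,\|\varphi\|_{C^d}\tag{3.6}$$

simultaneously for all $\varphi$ supported in the window.

The powers of $\ell$ here do not depend on $C_0$, which we choose so that the $\tilde O(\alpha)$ terms below tend to zero. The kernels have normal tails and the pilots are at least $c/n$ at the data points. We may therefore cut off each convolution smoothly at distance of order $\ell$, with negligible error. For $S_h(P_n/s)$ this error is negligible in mean square.

Put $u=K\theta$. By (3.6), $u$ and its derivatives of any fixed order are $\tilde O(\alpha)$. We repeatedly use the identity

$$K(e^{t\cdot y}\mu)(y)=e^{t\cdot y+|t|^2/2}(K\mu)(y+t).\tag{3.7}$$

First consider $\Phi_f$. We have

$$\frac{1+\theta}{1+\rho}=1+\theta-\rho-\frac{\rho(\theta-\rho)}{1+\rho}.\tag{3.8}$$

Integrated against $Se^{b\cdot y}$, the last term is a linear statistic with mean and standard deviation $\tilde O(\alpha^2)$. Also $S(e^{b\cdot y})(0)=1+O(\alpha^2)$. So, with root mean square error $\tilde O(\alpha^2)$,

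$$\Phi_f(x)/\sigma^2\doteq\begin{cases}1+u(0),&q=1,\\ 1+2u(b)-Ku(2b),&q=2.\end{cases}\tag{3.9}$$

For $q=1$ this is $\hat f(x)/\sigma^2$, as required. For $q=2$, (3.7) gives, to the same accuracy,

$$\hat f_T(x)/\sigma^2\doteq\hat f_G(x)/\sigma^2\doteq1+2u(2b)-Ku(4b).\tag{3.10}$$

Now suppose that a pilot is a constant times $e^{2b\cdot y}(1+z)$, where $z$ and its derivatives are $\tilde O(\alpha)$. By (3.6), and (3.8) with $z$ for $\rho$, the value of (1.1) at $x$ is

$$\sigma^2\{1+u(0)+z(0)-Kz(0)+\tilde O(\alpha^2)\}.$$

For the pilot $\hat f$ we have $z=u(\cdot+2b)$.

For the pilot $\hat f_S$, write $g=g(x)\exp\{e\cdot y+U(y)\}$. Here $e=h\nabla\log g(x)$, and $U$ is a quadratic form with coefficients $O(h^2)=O(\alpha)$. By (3.7),

$$z=u(\cdot+2b-e)+U-KU(\cdot+2b-e)+\tilde O(\alpha^2).$$

The terms in $U$ form an affine function, which $I-K$ annihilates. Hence

$$\hat f_{S,N}(x)/\sigma^2\doteq1+u(0)+u(2b-e)-Ku(2b-e),\tag{3.11}$$

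and the same holds for $\hat f_N$ with $e=0$.

The cancellation which singles out $\hat f_N$ is

$$u(0)+u(2b)-2u(b)=\tilde O(\alpha|b|^2)=\tilde O(\alpha^2).$$

Thus, up to $\tilde O(\alpha^2)$, (3.11) exceeds (3.9) by $-e\cdot\nabla(u-Ku)(0)$, and (3.10) exceeds it by $2b\cdot\nabla(u-Ku)(0)$. Finally, (3.7) gives

$$D_hP_n(x)=\sigma^2\{\nabla(u-Ku)(0)+\tilde O(\alpha^{3/2})\},$$

while $2b=h\nabla\log f(x)$ and $-e=h\Sigma_f^{-1}(x-m_f)+\tilde O(hn^{-1/2})$. This proves (3.3) for the unnormalised estimators, including $\hat f_{N,S}$.

It remains to renormalise. The variable $\int\Phi_f-1$ has mean $-2\langle s,(I-S_h)s\rangle=O(h^{2q})$. Its variance is at most $\|(I-S_h)s\|^2/n=O(h^{4q})$. For affine $\beta_f$, the integral of $h\beta_f\cdot D_hP_n$ over $\mathbb R^d$ is zero, and its integral off $B_0$ is $\tilde O(h^4)$ in root mean square. So the normalising constants are $1+\tilde O(h^4)$ in root mean square. They are bounded below, and the lemma follows. ∎

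### 3.3. A least favourable prior

Let $\chi$ be smooth and supported in $B$, with $0\le\chi\le1$, $\chi=1$ where $\delta\ge h$, and $|\nabla^j\chi|\le C_jh^{-j}$. The operator $T=\chi S_h\chi$ is positive and compact. Its norm is less than one because $\hat S<1$ almost everywhere.

Let $\tilde\eta$ be the smooth centred Gaussian field with covariance operator

$$(4n)^{-1}S_h^{1/2}\big(I-S_h^{1/2}\chi^2S_h^{1/2}\big)^{-1}S_h^{1/2}.$$

Then $\eta=\chi\tilde\eta$ has covariance $(4n)^{-1}T(I-T)^{-1}$. The variational formula for an inverse gives

$$4n\operatorname{Var}\langle\varphi,\tilde\eta\rangle=\sup_\psi\big\{2\langle\varphi,S_h^{1/2}\psi\rangle-\|\psi\|^2+\|\chi S_h^{1/2}\psi\|^2\big\}.$$

Using $\chi\le1$, we deduce that

$$4n\operatorname{Var}\langle\varphi,\tilde\eta\rangle\le(2\pi)^{-d}\int|\hat\varphi|^2\,\frac{\hat S_h}{1-\hat S_h}.\tag{3.12}$$

Using instead $\|\psi\|\ge\|S_h^{1/2}\psi\|$, we see that the left side is at most $\|\varphi\|^2$ when $\varphi$ vanishes on $B$.

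By (3.12), $h^j\nabla^j\tilde\eta(x)$ has standard deviation $O(v^{1/2})$ for each $j\ge q$. Where $\delta(x)\le h$, the same holds for $j<q$. To see this, descend on $j$, comparing the value at $x$ with its average against a bump of width $h$ placed nearby and outside $B$.

It follows that $h^j\nabla^j\eta$ has standard deviation $O(v^{1/2})=O(h^q\ell^{-2})$ everywhere, for $j\ge q$. Apply Sobolev's inequality on cubes of side $h$, then Gaussian concentration and a union bound. We find that $\|\nabla^q\eta\|_\infty\le1/\ell$ except with negligible probability.

Take $t$ uniform on $[1/2,3/2]$, independent of $\tilde\eta$, and put $r=ts_*+\eta$. Reweight their joint law in proportion to $\pi_n(n\|r\|^2)$, where $\pi_n(z)=z^ne^{-z}/n!$. Set $f=r^2/\|r\|^2$, draw the sample $X$ from $f$, and call the resulting law $\Pi$.

When $\|\nabla^q\eta\|_\infty\le1/\ell$, a change of variable gives $\int\pi_n(n\|r\|^2)\,dt=(1+o(1))/(2n)$, uniformly. This has three consequences.

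1. On that event, the law of the field under $\Pi$ has density $1+o(1)$ with respect to its Gaussian law.
2. The reweighting factor is at most $Cn$. Since also $z^{-p}\pi_n(z)\le1$ for integers $0\le p\le n$, all fixed moments of $\|r\|_\infty$ and $1/\|r\|$ grow at most polynomially in $n$.
3. The event $G=\{\|\nabla^q\eta\|_\infty\le1/\ell,\ |\|r\|^2-1|\le\ell/\sqrt n\}$ fails with negligible probability. On $G$ we have $f\in\mathcal F_{C/\ell}$.

**Lemma 2.** *For each estimator $\check f$ in Lemma 1 and each small fixed $\epsilon$,*

$$\Delta(\check f,\mathcal F_\epsilon)\le(1+o(1))\big\{|||\check f-\hat f_0|||_\Pi+\tilde O(h^{2q})\big\}^2 .$$

*Proof.* Given $X$ and $t$, the law of $\eta$ has density proportional to $\Lambda=e^{-n\|r\|^2}\prod_ir(X_i)^2$ with respect to its Gaussian law. Under the Gaussian law, $(I-T)\eta(x)$ has covariance $T(x,y)/(4n)$ with $\eta(y)$. Gaussian integration by parts, applied to $r(x)\Lambda$, therefore gives

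$$E\big\{2r\,(I-T)\eta\mid X\big\}=E\big\{r\,T(P_n/r)-r\,Tr+T(x,x)/(2n)\mid X\big\}$$

at each $x$. Substituting $\eta=r-ts_*$, we obtain the exact identity

$$\bar f:=E(r^2\mid X)=E(H\mid X),$$

where

$$H=r\,T(P_n/r)+r\,Tr-r^2+2tr(I-T)s_*+\frac{T(x,x)}{2n}.\tag{3.13}$$

We compare $H$ with $\Phi_f$ on $G$, conditionally on $t$ and $\eta$. Off $B_0$, both are $\tilde O(h^{2q})$ in root mean square, as in Lemma 1.

On $B_0$, replacing $T$ by $S_h$ causes a negligible error in mean square. The last two terms of (3.13) are then $O(h^{2q})$, because $S$ has order $2q$ and $v\le h^{2q}$. The first three differ from $\Phi_f$ by

$$(\|r\|^2-1)\,s\,(S_h-I)s=\tilde O(h^{2q}).$$

Off $G$, the conditional second moment of $\|H\|$ is bounded by a polynomial in $n$, $\|r\|_\infty$ and $1/\|r\|$. So this event contributes negligibly. Lemma 1 and Jensen's inequality now give

$$|||\bar f-\hat f_0|||_\Pi=\tilde O(h^{2q}).$$

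By the last assertion of Lemma 1, $M=\int\bar f=E(\|r\|^2\mid X)$ equals $1+\tilde O(h^{2q})$ in root mean square.

Let $\tilde f$ be any competitor. By projecting it on a ball of $L^2$ which contains $\mathcal F_\epsilon$, we may assume $\|\tilde f\|\le C$. Put $\psi=\tilde f-\check f$. The gain in integrated squared error is $Z=2\langle\psi,f-\check f\rangle-\|\psi\|^2$. For large $n$, $f\in\mathcal F_\epsilon$ on $G$, so

$$E(1_G\|r\|^2)\inf_{f\in\mathcal F_\epsilon}E_fZ\le E(1_G\|r\|^2Z).$$

The first factor tends to one, and the indicator on the right can be dropped at negligible cost. Moreover

$$E(\|r\|^2Z\mid X)=2\langle\psi,\bar f-M\check f\rangle-M\|\psi\|^2\le\|\bar f-M\check f\|^2/M .$$

Since $M\ge(1-\ell/\sqrt n)\,\Pi(G\mid X)$, we have $M\ge1-o(1)$ outside a set of samples of negligible probability. Likewise $\|\check f\|\le C$ outside such a set. These sets contribute negligibly to $E(\|r\|^2Z)$. The lemma follows on writing

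$$\bar f-M\check f=(\bar f-\hat f_0)+(\hat f_0-\check f)+(1-M)\check f .\qquad∎$$

### 3.4. Proofs of Theorems 2 and 3

When $\beta_f=0$, the two lemmas give $\Delta(\check f,\mathcal F_\epsilon)=\tilde O(h^{4q})$. This proves Theorem 2(a), because $h^6/v=nh^{d+6}$ tends to zero at a polynomial rate.

For Theorem 3, scale equivariance shows that $\Delta(\check f,\mathcal D)/v$ does not depend on $h$. Take $h=(\ell^4/n)^{1/(d+2q)}$ and use $\mathcal F_\epsilon\subset\mathcal D$. The resulting bound is $\tilde O(h^{2q})=\tilde O(n^{-2q/(d+2q)})$. The lower bound is Theorem 1.

For Theorem 2(b), write $\beta_*=\beta_{f_*}$ and $V=\int f_*|\beta_*|^2$. This is the second factor in (2.5). Since $\hat D=i\omega k(1-k)$, the first factor is

$$\tau=(2\pi)^{-d}\int\frac{|\hat D_1|^2}{1-\hat S}=(2\pi)^{-d}\int\omega_1^2k^2=\tfrac12(4\pi)^{-d/2}.$$

*Upper bound.* By the two lemmas, it is enough to show that

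$$E_\Pi\big(1_G\|1_{B_0}\beta_f\cdot D_hP_n\|^2\big)\le(\tau V+o(1))\,v.\tag{3.14}$$

On $G$, $s\beta_f\to s_*\beta_*$ uniformly. The conditional variance given $f$ therefore contributes at most $(V\|D_1\|^2+o(1))v$.

For the conditional mean, write

$$D_hf(x)=2s(x)D_hs(x)+D_h\{(s-s(x))^2\}(x).$$

The kernel $D$ annihilates polynomials of degree two. So on $B_0$ the last term is $O(\delta h^3)$, and $D_hs_*=O(h^3)$. As $|\beta_f|\le C/\delta$, we obtain

$$\beta_f\cdot D_hf=2\|r\|^{-1}s\beta_f\cdot D_h\tilde\eta+O(h^3)$$

there, apart from an error negligible in mean square. We have $h^3=o(v^{1/2})$. By (3.12) and the first consequence listed in Section 3.3, the squared conditional mean contributes at most

$$\Big\{V(2\pi)^{-d}\int|\hat D_1|^2\frac{\hat S}{1-\hat S}+o(1)\Big\}v .$$

Adding the two contributions gives (3.14).

*Lower bound.* Let $\beta_0$ be a smooth vector field with compact support in $B$. Let $\vartheta$ be a smooth radial function with values in $[0,1]$ and compact support away from the origin. Define the odd, rapidly decreasing kernel $A$ by $\hat A=-\vartheta\hat D/(1-\hat S)$, and use (2.1) with

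$$a(x,y)=h\,\beta_0\{(x+y)/2\}\cdot A_h(x-y).$$

Put $\zeta=P_n-f$. Uniformly over $\mathcal F_\epsilon$, the operator norm of $a$ is $O(h)$ and $|||a\zeta|||=O(hv^{1/2})$. Because $A$ is odd, $\|af\|=O(h^2)$.

By Lemma 1, $\check f$ is a nonrandom function plus $\mathcal L_0\zeta+\mathcal L_1\zeta$, with a remainder of root mean square $o(hv^{1/2})$. Here

$$\mathcal L_0(x,y)=s(x)S_h(x-y)/s(y),\qquad\mathcal L_1(x,y)=h1_{B_0}(x)\,\beta_f(x)\cdot D_h(x-y),$$

and $|||\mathcal L_j\zeta|||=O(h^jv^{1/2})$. Expanding the exponential in (2.1), the gain in MISE is

$$-2E\langle\mathcal L_0\zeta,a\zeta\rangle-E\langle\mathcal L_0\zeta,a^2\zeta\rangle-2E\langle\mathcal L_1\zeta,a\zeta\rangle-E\|a\zeta\|^2+o(h^2v).\tag{3.15}$$

For two kernels $\mathcal L$ and $\mathcal M$,

$$nE\langle\mathcal L\zeta,\mathcal M\zeta\rangle=\iint\mathcal L(x,y)\mathcal M(x,y)f(y)\,dx\,dy-\langle\mathcal Lf,\mathcal Mf\rangle .$$

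The final inner products contribute $O(h^2/n)=o(h^2v)$ to (3.15). The double integral in its first term vanishes, because $\mathcal L_0(x,y)f(y)$ is symmetric.

In the other three terms, $s$, $\beta_0$ and $\beta_f$ may be frozen at $x$, since they are uniformly Lipschitz on compact subsets of $B$. By Parseval's identity, (3.15) becomes

$$h^2v\Big[\int f\,\big(2\tau_1\beta_f\cdot\beta_0-\tau_2|\beta_0|^2\big)+o(1)\Big],\qquad\tau_j=(2\pi)^{-d}\int\vartheta^j\omega_1^2k^2 ,$$

uniformly over $\mathcal F_\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. Finally let $\vartheta\to1$ and $\beta_0\to\beta_*$ in $L^2(f_*)$. The bracket tends to $\tau V$, which matches the upper bound. ∎

## 4. Conclusions

Multiplicative and additive bias correction agree in first order variance but differ at second order. With the normal kernel, the Jones–Linton–Nielsen estimator behaves like a fourth order kernel estimator weighted by the square root of the unknown density. This makes it very nearly a Bayes rule. A normal start inserted before the correction disturbs the weighting, at the cost given in (2.5). Estimator (2.4) keeps the parametric information and avoids that cost.

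Deficiency concerns improvement throughout a class, and does not say which estimator is better at a particular density. Theorem 2 covers neither densities of unbounded support nor the bandwidth $n^{-1/(d+8)}$ suited to four derivatives. It is therefore consistent with the simulations of Jones, Signorini and Hjort (1999), but does not derive them. All bandwidths here are nonrandom, and we have not shown that the exponent $4/(d+4)$ in Theorem 3 is best possible.
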